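# AN ARRHENIUS BOUND ON THE ORDER OF THE EULER–MARUYAMA SAMPLER FOR ALKANE MOLECULES AT LOW TEMPERATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth periodic potential, the Euler–Maruyama discretization of overdamped Langevin dynamics with step $\Delta t^2/2$ has a sampling bias $O(\Delta t^2)$. We show that this order is lost for the united-atom model of linear alkanes, whose torsion energy is discontinuous where three consecutive atoms are collinear. Consider a chain of at least four atoms, with or without Lennard-Jones terms, at an inverse temperature $\beta$ above a threshold that depends only on the torsion potential. For small $\Delta t$, the bias on a fixed pair of regular observables is at least $c\,\Delta t^{\alpha}$. Here $\alpha^2$ is the trans–gauche relaxation rate of a single dihedral angle, so that $\alpha=\exp(-\beta B/2+o(\beta))$, where $B$ is the torsion barrier. The bound holds for any potential with such a singularity. We prove a matching upper bound for a class of symmetric periodic potentials with a flat singular set. For the full molecule we prove only the lower bound.

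**Mathematics Subject Classification.** 65C30, 65C05, 65C40, 82B80.

**Keywords and phrases.** Sampling bias, Euler–Maruyama scheme, singular drift, dihedral angle.

&nbsp;

Equilibrium properties of a molecular system are averages $\pi(A)$ of observables $A$ with respect to the probability measure
$$d\pi(q)=Z^{-1}e^{-\beta V(q)}\,dq. \tag{1}$$
In this article the position space $\mathcal M$ is a Euclidean space or a flat torus of dimension $d\ge2$. The potential $V$ is $C^1$ outside a closed null set, on which we put $\nabla V=0$. A simple way to approximate $\pi(A)$ is to average $A$ along the Euler–Maruyama scheme
$$q^{n+1}=q^n-\frac{\Delta t^2}{2}\nabla V(q^n)+\beta^{-1/2}\Delta t\,G^n, \tag{2}$$
where the $G^n$ are independent standard Gaussian vectors. For smooth $V$ and $A$ on a torus, the limit of these averages differs from $\pi(A)$ by $O(\Delta t^2)$ [12, 15].

Cancès, Legoll and Stoltz [2] compared (2) with other samplers on linear alkanes, and found it slightly more efficient than its Metropolis-adjusted version. Their molecule consists of atoms $q_1,\dots,q_N\in\mathbb R^3$ joined by the bonds $b_i=q_{i+1}-q_i$. Its energy is
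$$V(q)=\frac{k_0}2\sum_{i=1}^{N-1}(|b_i|-d_0)^2+\frac{k_\theta}2\sum_{i=1}^{N-2}(\theta_i-\theta_0)^2+\sum_{i=1}^{N-3}u(\phi_i)+V_{\rm LJ}(q). \tag{3}$$
The bending angle $\theta_i$ is the angle between $b_i$ and $b_{i+1}$. The dihedral angle $\phi_i$ is the angle between the projections of $b_i$ and $b_{i+2}$ on $b_{i+1}^\perp$. The term $V_{\rm LJ}$ is a sum of Lennard-Jones interactions, which may be switched off. In units where $\beta=1$ at 300 K,
$$u(\phi)=1.18\,(1-\cos\phi)-0.23\,(1-\cos2\phi)+2.64\,(1-\cos3\phi). \tag{4}$$
Since $V$ is translation invariant, the scheme projects onto $\mathcal M=\{\sum_iq_i=0\}$, and we work on that space.

The angle $\phi_1$ is undefined when the first three atoms are collinear. These configurations form a set of codimension two, and at distance $\rho$ from it the force has size $1/\rho$. Practitioners know that this can destabilize a simulation, and have modified the potential to avoid it [1, 16]. Its effect on the order of a sampler does not seem to have been studied. We ask two questions.

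- **Question 1.** Is the bias of (2) still $O(\Delta t^2)$ for the potential (3)?
- **Question 2.** If not, which order does a singularity of this kind impose?

Let $\alpha^2$ be the smallest positive eigenvalue of $-\partial_\phi^2+\beta u'\partial_\phi$ on even periodic functions. It obeys an Arrhenius law:
$$\alpha=e^{-\beta B/2+o(\beta)},\qquad B\simeq4.15\ \text{ for (4)}. \tag{5}$$
Theorem 1 shows that the bias is at least $c\,\Delta t^\alpha$ for small $\Delta t$, for every $N\ge4$ and every $\beta\ge\beta_0$. The threshold $\beta_0$ depends only on $u$, and we do not compute it. At low temperature the answer to Question 1 is thus negative. Theorem 2 gives the reverse inequality for a class of symmetric periodic potentials with a flat singular set. For this class, and $\beta\ge\beta_0$, the answer to Question 2 is exactly $\alpha$.

The mechanism is the following. Within a distance of order $\Delta t$ from the collinear set, the scheme moves between the trans and gauche wells without respecting their Boltzmann weights. In codimension two, the number of steps spent there per unit time does not vanish with $\Delta t$. The resulting excess of gauche states spreads outwards, and its relative size decays only like $(\Delta t/\rho)^\alpha$.

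This differs from the instability of (2) caused by fast growth at infinity [13]. It also lies outside the error estimates known to us for irregular drifts. Discontinuous gradients are treated in [8]. Jourdain and Menozzi [9] obtain a finite-time weak error $O(\Delta t^{1-d/p})$ for a truncated scheme with drift in $L^p$, $d<p<\infty$. The torsion force is scale invariant and is not even in $L^2_{\rm loc}$.

Slow convergence is known in other settings. Examples are degenerate diffusions with smooth coefficients [5], and the strong approximation of Cox–Ingersoll–Ross processes, where the order also depends on a model parameter [6]. For a sticky process, a boundary layer adds a logarithm to the stationary bias [14]. The exponent $\alpha$ itself is a corner exponent in the sense of Kondrat'ev [11] and Kellogg [10], and our result resembles the pollution of finite element solutions by corners. The main difficulty is to prove that the scheme does excite the singular mode.

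**Table 1.** Errors of the Euler–Maruyama scheme.

| Force | Quantity | Error | Reference |
|---|---|---|---|
| Smooth, periodic | Bias | $O(\Delta t^2)$ | [12] |
| $L^p$, $d<p<\infty$, truncated scheme | Finite-time law | $O(\Delta t^{1-d/p})$ | [9] |
| Torsion singularity, $\beta\ge\beta_0$ | Bias | $\ge c\,\Delta t^\alpha$ | Theorem 1 |
| Flat symmetric torsion singularity, $\alpha\le1$ | Bias | $O(\Delta t^\alpha)$ | Theorem 2 |

Section 1 describes the singularity. Section 2 studies the scheme in the plane transverse to it, at low temperature. The lower bound is proved in Section 3 and the upper bound in Section 4.

## 1. TORSION SINGULARITIES

### 1.1. The torsion potential

We assume throughout that $u$ is smooth, even and $2\pi$-periodic. We also assume that its critical points in $[0,\pi]$ are $0<\phi_b<\phi_g<\pi$, that they are non-degenerate, and that
$$0=u(0)<u(\phi_g)<u(\phi_b).$$
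The minima $0$ and $\phi_g$ are the trans and gauche states, and $B=u(\phi_b)-u(\phi_g)$. The function (4) has these properties, with $\cos\phi_b\simeq0.476$, $\cos\phi_g\simeq-0.447$, $u(\phi_b)\simeq5.53$ and $u(\phi_g)\simeq1.38$.

Let $\mathcal L=\partial_\phi^2-\beta u'\partial_\phi$, and let $g$ be the even eigenfunction with $\mathcal Lg=-\alpha^2g$. It is the first non-constant Neumann eigenfunction on $[0,\pi]$, so it changes sign once there. Moreover
$$e^{-\beta u(\phi)}g'(\phi)=\alpha^2\int_\phi^\pi g\,e^{-\beta u}=-\alpha^2\int_0^\phi g\,e^{-\beta u}. \tag{6}$$
Hence $g$ is monotone on $[0,\pi]$. We take it increasing, with $g(\pi)=1$. We fix $s_0>0$ such that $[\phi_g-s_0,\phi_g+s_0]\subset(\phi_b,\pi)$ and $u(\phi_g-s_0)\le u(\phi_g)+B/2$.

In this subsection and in Section 2, the constants $c,C>0$ depend only on $u$ unless we say otherwise. The first estimate below is classical in spirit (see [7]) and gives (5).

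**Lemma 1** (slow mode). *For large $\beta$,*
$$ce^{-\beta B}\le\alpha^2\le C\beta^2e^{-\beta B}.$$
*Moreover $g\ge1/2$ on $[\phi_g-s_0,\phi_g+s_0]$, $g\ge-e^{-c\beta}$ everywhere, and $|g^{(j)}|\le C\beta^j$ for $j\le4$.*

*Proof.* Consider the function equal to $0$ on $[0,\phi_b-1/\beta]$, equal to $1$ on $[\phi_b,\pi]$, and affine in between. For the weight $e^{-\beta u}$, its energy is at most $C\beta e^{-\beta u(\phi_b)}$. Its squared distance to the constants is at least $c\beta^{-1}e^{-\beta u(\phi_g)}$. This proves the upper bound on $\alpha^2$.

The first equality in (6) gives $g'\le C\alpha^2e^{\beta B}$. Since $g(\pi)-g(0)\ge1$, the lower bound follows. On $[\phi_g-s_0,\pi]$ the same equality gives $g'\le C\alpha^2e^{\beta B/2}\to0$, so $g\ge1/2$ there.

Choose $\phi_*\in(0,\phi_b)$ with $u(\phi_*)=c_0:=\frac12\min(B,u(\phi_g))$. On $[0,\phi_*]$, the second equality in (6) gives $g'\le C\alpha^2e^{\beta c_0}|g(0)|$, hence $g\le g(0)/2<0$. On $[\phi_*,\pi]$ we have $u\ge c_0$ and $g\le1$. Since $\int_0^\pi ge^{-\beta u}=0$, we obtain $|g(0)|\le C\beta e^{-\beta c_0}$.

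The bounds on the derivatives follow from $g''=\beta u'g'-\alpha^2g$ and $\|g'\|_\infty^2\le C\|g\|_\infty\|g''\|_\infty$. $\square$

### 1.2. The potential near a collinear configuration

**Definition 1.** The potential $V$ has a *torsion singularity* with profile $u$ at $q_*$ if there are smooth coordinates $(x,y)\in\mathbb R^2\times\mathbb R^{d-2}$ on a bounded neighborhood $O$ of $q_*$, vanishing at $q_*$, with the following properties. Writing $x=\rho(\cos\phi,\sin\phi)$,
$$\nabla x_i\cdot\nabla x_j=\delta_{ij}\ \text{ on }\{x=0\},\qquad V=u(\phi)+W_0(y)+\rho\,W_1(\rho,\phi,y), \tag{7}$$
where $W_0$ and $W_1$ are smooth up to $\rho=0$.

**Lemma 2** (alkanes). *For $N\ge4$, the potential (3) has a torsion singularity with profile $u$.*

*Proof.* Choose $q_*$ with distinct atoms, such that $b_1$ is a positive multiple of $b_2$ and no other three consecutive atoms are collinear. Near $q_*$, let $(e_1,e_2)$ be a smooth orthonormal frame of $b_2^\perp$, with $e_1$ along the projection of $b_3$. Put $\xi_i=b_1\cdot e_i$ and $s=b_1\cdot b_2/|b_2|^2$.

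Where $\xi=0$ we have $b_1=sb_2$. Differentiating $b_2\cdot e_i=0$, we find there
$$d\xi_i=e_i\cdot(db_1-s\,db_2)=e_i\cdot\big(-dq_1+(1+s)\,dq_2-s\,dq_3\big).$$
Thus $x=\xi/\sqrt\sigma$, with $\sigma=1+(1+s)^2+s^2$, satisfies the first condition in (7). We complete it to a coordinate system.

The polar angle of $x$ is $\pm\phi_1$, and $\theta_1=\arctan\big(\rho\sqrt\sigma/(s|b_2|)\big)$. All the terms of (3) that do not involve $\phi_1$ or $\theta_1$ are smooth near $q_*$. This gives the second condition. $\square$

## 2. THE SCHEME IN THE TRANSVERSE PLANE

### 2.1. The planar chain

We write $X=r(\cos\phi,\sin\phi)\in\mathbb R^2$, $\langle X\rangle=(1+r^2)^{1/2}$ and $U(X)=\beta u(\phi)$. Since $U$ is scale invariant, the step can be normalized to one. Let $X'=X+\sqrt2\,G$ with $G$ standard Gaussian, and set
$$T_0X=X-\nabla U(X),\qquad Qf(X)=\mathbb Ef(X'),\qquad Kf(X)=\mathbb Ef(T_0X').$$
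The kernel $K$ describes the scheme observed just after the drift step. It discretizes
$$L_0=\Delta-\nabla U\cdot\nabla=r^{-2}\big((r\partial_r)^2+\mathcal L\big),$$
and $L_0(r^\alpha g)=0$. The force is orthogonal to $X$, so
$$|T_0X|^2=r^2+\frac{\beta^2u'(\phi)^2}{r^2},\qquad \arg T_0X=\phi-\arctan\frac{\beta u'(\phi)}{r^2}. \tag{8}$$

Let $\mathcal S^a$ be the space of smooth functions on $\mathbb R^2$ with $|\nabla^jf|\le C_j\langle X\rangle^{a-j}$ for all $j$. We put $\|f\|_a=\max_{j\le4}\sup\langle X\rangle^{j-a}|\nabla^jf|$.

**Lemma 3** (consistency). *For $|a|\le3/2$, $f\in\mathcal S^a$ and any $\beta>0$,*
$$\big|(K-I)f-\mathbf 1_{r\ge1}L_0f\big|\le C(1+\beta)^2\|f\|_a\langle X\rangle^{a-4}.$$

*Proof.* Take $\|f\|_a=1$. We have $|T_0X'|\le|X'|+C\beta/|X'|$, and $|X|^{-15/8}$ is locally integrable. Hölder's inequality therefore gives, for any event $E$,
$$\mathbb E\big[|f(T_0X')|;E\big]\le C(1+\beta)^{3/2}\langle X\rangle^{3/2}\,\mathbb P(E)^{1/5}. \tag{9}$$
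This settles the case $r<1$. For $r\ge1$, it allows us to discard the event $|X'-X|>r/2$, of probability $e^{-r^2/16}$.

On the complementary event, the segment from $X'$ to $T_0X'$ stays at distance at least $r/2$ from the origin. Hence
$$f(T_0X')=f(X')-(\nabla U\cdot\nabla f)(X')+O(\beta^2r^{a-4}).$$
Expand the first term around $X$ with a remainder of order four, and the second with a remainder of order two. The odd terms have zero mean, and the result follows. $\square$

### 2.2. Transfer of mass to the gauche well

We now take $\beta$ large and set
$$\delta=1/\beta,\qquad r_c=\beta^{7/10},\qquad R=e^\beta.$$
Let $D(Y)$ be the unit disc centered at $Y$. Let $X_*$ be the point of radius $3r_c$ and angle $\phi_g$, and let
$$S=\{R\le r\le3R,\ |\phi-\phi_g|\le s_0\}.$$

Let $\mathcal W$ be the space of bounded Borel functions that agree with an element of $\mathcal S^{-\delta}$ outside a compact set. We write
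$$h_1\preceq h_2\quad\text{if}\quad h_1\le h_2+(K-I)w\ \text{ for some }w\in\mathcal W.$$
This relation is transitive, and it is stable under sums and positive multiples. It is a pointwise way of saying that $h_1$ has a smaller stationary average than $h_2$.

The next three lemmas show, in this sense, that the gauche sector $S$ has relative weight at least $e^{-o(\beta)}$. Its Boltzmann weight is exponentially small. We use twice the following fact: the mean of a $C^2$ function $v$ on a circle of center $X$ and radius $\sigma$ is at least
$$v(X)+\frac{\sigma^2}4\inf_{|Y-X|\le\sigma}\Delta v(Y). \tag{10}$$

**Lemma 4** (reaching the core). *We have $\langle X\rangle^{-2-\delta}\preceq e^{o(\beta)}\mathbf 1_{r\le2r_c}$.*

*Proof.* Let $w=r^{-\delta}\exp(\kappa\beta^2/r^2)$ for $r\ge r_c$, extended continuously by a constant for $r\le r_c$. The number $\kappa\ge1$ is chosen below. With $m=\delta+2\kappa\beta^2/r^2$, we have for $r>r_c$
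$$|\nabla\log w|=m/r,\qquad \Delta w\ge m^2r^{-2}w.$$
For fixed $\kappa$, the ratio $m/r$ tends to zero uniformly as $\beta\to\infty$.

Let $r\ge2r_c$ and $E=\{|X'-X|\le r/4\}$. On $E$, (8) gives $|T_0X'|^2-|X'|^2\le Cm/\kappa$. Therefore
$$w(T_0X')\ge\Big(1-\frac{Cm^2}{\kappa r^2}\Big)w(X').$$
The circular means of $w$ around $X$ increase with the radius up to $r/4$. Using (10) with $\sigma=1$, we get
$$\mathbb E[w(X');E]\ge\Big(1-e^{-r^2/64}+\frac{cm^2}{r^2}\Big)w(X).$$
Once $\beta$ is large, $c$ and $C$ do not depend on $\kappa$. Fix $\kappa\ge2C/c$. Since $e^{-r^2/64}=o(\delta^2/r^2)$, we obtain $(K-I)w\ge c'\delta^2r^{-2-\delta}$ for $r\ge2r_c$.

For $r\le2r_c$ we simply use $(K-I)w\ge-\sup w\ge-\exp(\kappa\beta^{3/5})$. $\square$

The next step follows the idea, familiar from [3], of bounding a probability by the cost of one path. The path runs along the *critical rays*, those on which $u'(\phi)=0$. The force vanishes on them, and they all meet at the origin.

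**Lemma 5** (crossing the core). *We have $\mathbf 1_{r\le2r_c}\preceq e^{o(\beta)}\mathbf 1_{D(X_*)}$.*

*Proof.* If $|X|\ge1$, then $T_0$ maps the disc of center $X$ and radius $c/\beta$ into $D(T_0X)$. Bounding the Gaussian density from below, we obtain for every $Y$
$$K\mathbf 1_{D(T_0X)}\ge c\beta^{-2}e^{-|X-Y|^2/2}\,\mathbf 1_{D(Y)}.$$
Consequently
$$\mathbf 1_{D(Y)}\preceq C\beta^2e^{|X-Y|^2/2}\,\mathbf 1_{D(T_0X)}. \tag{11}$$
We call this a move from $Y$ to $T_0X$, of cost $|X-Y|^2$. We claim that each $Y_0$ with $|Y_0|\le2r_c$ can be joined to $X_*$ by $O(\beta^{9/10})$ moves of total cost $O(\beta^{9/10})$. The lemma then follows by covering the core with $O(r_c^2)$ unit discs.

We first reach a critical ray at a radius between $1$ and $3r_c$. If $|Y_0|\le\beta^{2/5}$, one move of cost $O(\beta^{4/5})$ suffices.

Otherwise, follow the orbit $Y_{j+1}=T_0Y_j$ at no cost, and put
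$$a_j=|\nabla U(Y_j)|^2=|Y_{j+1}|^2-|Y_j|^2.$$
Choose $C_1$ such that $\|\nabla^2U\|\le1$ where $r^2\ge C_1\beta$. There are three kinds of steps.

- The steps with $|Y_{j+1}|^2\le C_1\beta$ satisfy $\sum a_j\le C_1\beta$.
- The steps with $|Y_j|^2\ge C_1\beta$ satisfy $U(Y_{j+1})\le U(Y_j)-a_j/2$, hence $\sum a_j\le C\beta$.
- There is at most one other step, and for it $a_j\le C\beta^2/|Y_0|^2\le C\beta^{6/5}$.

It follows that $|Y_j|\le3r_c$ for all $j$, and that $a_j\le C\beta^{1/10}$ for some $j\le\beta^{9/10}$. The critical points of $u$ are non-degenerate. This $Y_j$ can therefore be moved to a critical ray, at the same radius, with cost at most
$$C|Y_j|^2\,u'(\arg Y_j)^2=C|Y_j|^4a_j/\beta^2\le C\beta^{9/10}.$$

The points of a critical ray are fixed by $T_0$. We descend this ray to radius $1$, cross to the ray of angle $\phi_g$, and climb it up to $X_*$. This takes $O(r_c)$ moves of bounded cost. $\square$

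**Lemma 6** (leaving through the gauche well). *We have $\mathbf 1_{D(X_*)}\preceq C\beta^6R^{-2}\mathbf 1_S$.*

*Proof.* Put $s=\phi-\phi_g$, $\ell=\log(r/r_c)$ and $\Omega=\{|s|<s_0,\ \ell>-1/2\}$. Let $\chi\ge0$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define
$$v=\ell+\ell^2-\beta^3s^{10},\qquad w=\chi(r/R)\,v_+\mathbf 1_\Omega.$$
Where $w=0$, clearly $(K-I)w\ge0$.

Let $w(X)>0$. Then $r_c<r<3R$, $v\le C\beta^2$ and $|s|\le C\beta^{-1/10}$. Since $w\ge0$, we may restrict the expectation to $E=\{|X'-X|\le r^{1/10}\}$. On $E$, the angle $s'$ of $X'$ satisfies $|s'-s|\le Cr^{-9/10}$.

By (8), the map $T_0$ does not decrease the radius of $X'$, and it multiplies $s'$ by a factor in $[0,1-c\beta/r^2]$. Thus $T_0X'\in\Omega$ and
$$v(T_0X')\ge v(X')+c\beta^4r^{-2}s'^{10}\ge v(X')+r^{-2}\big(c'\beta^4s^{10}-o(1)\big).$$
Here we used $\beta^4r^{-9}\to0$. Next, $\Delta v=r^{-2}(2-90\beta^3s^8)$, $\mathbb E|X'-X|^2=4$ and $\mathbb P(E^c)=\exp(-r^{1/5}/4)$. Since $\beta^3r^{-36/5}\to0$, (10) gives
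$$\mathbb E[v(X');E]\ge v(X)+r^{-2}\big(2-o(1)-C\beta^3s^8\big).$$
Finally, $C\beta^3s^8-c\beta^4s^{10}\le C'/\beta$ for all $s$.

If $r\le R$, the cutoff plays no role, and we conclude that $(K-I)w\ge r^{-2}$. This applies in particular on $D(X_*)$. If $r>R$, then $X\in S$. There the derivatives of order $j\le2$ of $\chi(r/R)v$ are $O(\beta^3R^{-j})$, and the drift is $O(\beta/R)$. Hence $(K-I)w\ge-C\beta^4R^{-2}$. Altogether,
$$(K-I)w\ge cr_c^{-2}\mathbf 1_{D(X_*)}-C\beta^4R^{-2}\mathbf 1_S.\qquad\square$$

### 2.3. A strict subsolution

The function $r^\alpha g$ is harmonic for the diffusion. We now show that a decaying correction makes it strictly subharmonic for the scheme.

**Proposition 1.** *For every sufficiently large $\beta$ there are $f\in\mathcal S^\alpha$ and $\eta,c_\beta>0$ such that*
$$(K-I)f\ge c_\beta\langle X\rangle^{-3}\quad\text{on }\mathbb R^2,$$
*and $f-r^\alpha g(\phi)$ agrees with an element of $\mathcal S^{-\eta}$ outside a compact set.*

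*Proof.* Take a smooth $\omega$ with $\mathbf 1_{[1,3]}\le\omega\le\mathbf 1_{[1/2,4]}$, and set
$$p(\sigma)=\int_0^\sigma\frac{\sinh(\alpha\log(\sigma/\tau))}{\alpha}\,\omega(\tau)\,\tau\,d\tau,\qquad f_*=p(r/R)\,g(\phi).$$
Then $L_0f_*=R^{-2}\omega(r/R)g$. The function $p$ vanishes on $[0,1/2]$, and $|p^{(j)}(\sigma)|\le C\sigma^{1-j}$ for $j\le4$, uniformly in $\alpha\le1/2$. By Lemma 1, $\|f_*\|_1\le C\beta^4/R$. Lemmas 1 and 3 give
$$(K-I)f_*\ge\tfrac12R^{-2}\mathbf 1_S-e^{-c\beta}R^{-2}\omega(r/R)-C\beta^6R^{-1}\langle X\rangle^{-3}.$$
Since $R^\delta=e$, the last two terms are together at least $-e^{-c'\beta}\langle X\rangle^{-2-\delta}$.

By Lemmas 4 to 6, $\langle X\rangle^{-2-\delta}\preceq e^{o(\beta)}R^{-2}\mathbf 1_S$. Hence there is $w\in\mathcal W$ such that
$$(K-I)(f_*+w)\ge\big(e^{-o(\beta)}-e^{-c'\beta}\big)\langle X\rangle^{-2-\delta}.$$
The coefficient is positive for large $\beta$. From here on, constants depend on $\beta$.

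For $r\ge4R$ we have $f_*=(c_+r^\alpha-c_-r^{-\alpha})g$ with $c_+>0$. Set $f=K(f_*+w)/c_+$. Applying $K$ to the last inequality, and using $K\langle X\rangle^{-3}\ge c\langle X\rangle^{-3}$, we obtain the required lower bound on $(K-I)f$.

It remains to check the regularity of $f$. Put $\eta=\min(\alpha,\delta)$. The function $(f_*+w)\circ T_0$ is locally integrable. Near infinity it equals $c_+r^\alpha g$ modulo $\mathcal S^{-\eta}$, because $T_0-I$ is homogeneous of degree $-1$. The operator $Q$ sends integrable functions with compact support to Schwartz functions, and $Q-I$ sends $\mathcal S^a$ to $\mathcal S^{a-2}$. So $f$ has the stated form. $\square$

## 3. LOWER BOUND ON THE BIAS

In this section $V$ has a torsion singularity and $\beta$ is fixed. We put
$$\varepsilon=\frac{\Delta t}{\sqrt{2\beta}},\qquad X=\frac x\varepsilon,\qquad\bar\rho=(\rho^2+\varepsilon^2)^{1/2}=\varepsilon\langle X\rangle,\qquad L=\Delta-\beta\nabla V\cdot\nabla.$$
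Constants may now depend on $\beta$, on $V$ and on fixed cutoffs. They do not depend on the small parameter $\varepsilon$, or on the measure $\nu$ introduced next.

### 3.1. Limits of empirical measures

Let $Tq=q-\varepsilon^2\beta\nabla V(q)$. Given $q$, write $q'=q+\sqrt2\,\varepsilon G$ and $q''=Tq'$. The sequence $Z^n=Tq^n$ is a Markov chain with kernel $PF(q)=\mathbb EF(q'')$, and $q^{n+1}=Z^n+\sqrt2\,\varepsilon G^n$.

We call a measure $\nu$ *admissible* if its mass is at most one and $\nu(PF)\le\nu(F)$ for all continuous $F\ge0$ with compact support. If such an $F$ is supported in $\mathcal K$, then
$$\int_{\mathcal K}(P-I)F\,d\nu\le0. \tag{12}$$
We use only this inequality. That is why other singularities of $V$, and its behavior at infinity, play no role.

**Lemma 7** (limit points). *Let $\nu_n=\frac1n\sum_{j<n}\delta_{Z^j}$ and $A\in C_c^2(\mathcal M)$. Almost surely, every vague limit point of $(\nu_n)$ is admissible, and*
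$$\limsup_{n\to\infty}\Big|\frac1n\sum_{j<n}A(q^j)-\nu_n(A)\Big|\le C\varepsilon^2.$$

*Proof.* The law of large numbers for bounded martingale differences gives $\nu_n(PF-F)\to0$ almost surely. This holds simultaneously for a countable uniformly dense set of non-negative $F\in C_c(\mathcal M)$. The function $PF$ is continuous and non-negative, so its integral is lower semicontinuous under vague convergence. This proves the first claim.

The same law of large numbers allows us to replace $A(q^{j+1})$ by its conditional mean, which is $A(Z^j)+O(\varepsilon^2)$. $\square$

### 3.2. Comparison with the planar chain

We set $\Lambda=\varepsilon^{-1/10}$ and $\gamma=1/25$.

**Lemma 8** (one step). *Let $\mathcal K\subset O$ be compact and $|a|\le3/2$.*

*(a) Let $F$ be supported in $\mathcal K$. Assume that $|F|\le M\varepsilon^{-3/2}$, and that $|\nabla^jF|\le M\rho^{a-j}$ for $1\le j\le4$ where $|X|\ge1$. Then, on $\mathcal K\cap\{|X|\ge\Lambda\}$,*
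$$(P-I)F=\varepsilon^2LF+O(M\varepsilon^4\rho^{a-4}).$$

*(b) Let $\zeta$ be a fixed smooth function supported in $\mathcal K$, and let $f\in\mathcal S^a$. Then, on $\mathcal K$,*
$$\big|(P-I)\big(\zeta f(X)\big)-\zeta\,\big((K-I)f\big)(X)\big|\le C\|f\|_a(\varepsilon^\gamma+\rho)\langle X\rangle^{a-2}.$$

*Proof.* (a) By (7), $|\nabla^jV|\le C\rho^{-j}$ near $\mathcal K$. The event $|q'-q|>c\rho$ has probability $O(e^{-c'\Lambda^2})$ and can be discarded. On its complement, $|q''-q'|\le C\varepsilon^2/\rho$, and we expand as in Lemma 3.

(b) Take $\|f\|_a=1$. By (7), $\nabla x_i\cdot\nabla x_j=\delta_{ij}+O(\rho)$, and $V-u(\phi)$ has a bounded gradient. For $|X|\ge1$, the chain rule gives
$$L\big(\zeta f(X)\big)=\varepsilon^{-2}\zeta\,(L_0f)(X)+O(\rho^{-1}|X|^a). \tag{13}$$
For $|X|\ge\Lambda$, we combine (13) with part (a) and Lemma 3. The error is $O\big((\rho+|X|^{-2})|X|^{a-2}\big)$, as required.

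Now let $|X|\le\Lambda$. Define $\tilde G_i=\nabla x_i\cdot G$, with the gradients taken at the point of coordinates $(0,y(q))$. Then $\tilde G$ is a standard planar Gaussian vector. Put $Y=X+\sqrt2\,\tilde G$ and $E=\{|G|\le\Lambda,\ |Y|\ge1/\Lambda\}$.

On $E$, we have $|q''-q|\le C\varepsilon\Lambda$, and Taylor's formula gives
$$X(q')=Y+O(\varepsilon\Lambda^2),\qquad X(q'')=T_0\big(X(q')\big)+O(\varepsilon\Lambda^2).$$
The Lipschitz constant of $T_0$ near $Y$ is $O(\Lambda^2)$, so $X(q'')=T_0Y+O(\varepsilon\Lambda^4)$. Therefore, on $E$,
$$\big|\zeta(q'')f(X(q''))-\zeta(q)f(T_0Y)\big|\le C\varepsilon\Lambda^5.$$

Next, $\mathbb P(E^c)\le C\Lambda^{-2}e^{-c|X|^2}$. Up to an event of probability $O(e^{-c/\varepsilon^2})$, the point $q'$ lies in a fixed compact subset of $O$. There $X(q')$ has a bounded density, and $|X(q'')|\le C(|X(q')|+|X(q')|^{-1})$ whenever $q''\in\mathcal K$. So the bound (9) applies to both terms, and $E^c$ contributes at most $C\Lambda^{-2/5}e^{-c|X|^2}$.

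Since $\Lambda^{-2/5}=\varepsilon^\gamma$ and $\langle X\rangle^{a-2}\ge c\Lambda^{-7/2}$, both errors are $O(\varepsilon^\gamma\langle X\rangle^{a-2})$. $\square$

### 3.3. The mass near the singular set

**Lemma 9** (upper bound on the mass). *For every compact $\mathcal K\subset O$ and every $s>0$, admissible measures satisfy*
$$J(\mathcal K,s):=\int_{\mathcal K}\bar\rho^{\,s-2}d\nu\le C.$$

*Proof.* It suffices to treat $s\le1$. By (8), $K\langle X\rangle^s\ge Q\langle X\rangle^s$. Moreover $\Delta\langle X\rangle^s\ge c\langle X\rangle^{s-2}$ and $Q-I=\int_0^1e^{\tau\Delta}\Delta\,d\tau$. Hence $(K-I)\langle X\rangle^s\ge c\langle X\rangle^{s-2}$.

Take $\zeta\ge0$ equal to $1$ on $\mathcal K$, with compact support $\mathcal K'\subset O$. Apply (12) and Lemma 8(b) to $\zeta\bar\rho^{\,s}=\varepsilon^s\zeta\langle X\rangle^s$. We obtain
$$J(\mathcal K,s)\le C\varepsilon^\gamma J(\mathcal K',s)+CJ(\mathcal K',s+1).$$
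Iterate this $2/\gamma$ times on the first term, with increasing compact sets, and then use the trivial bound $J\le C\varepsilon^{-2}$. This gives $J(\mathcal K,s)\le C+CJ(\mathcal K'',s+1)$ for a compact $\mathcal K''\subset O$. Two applications of this inequality conclude, since $J$ is bounded for exponents $s\ge2$. $\square$

Powers of $\bar\rho$ lose a small power of $\varepsilon$. To measure the mass exactly at the scale $\varepsilon$, we use a truncated logarithm. Let $\omega_0\ge0$ be smooth and supported in $[1/2,1]$, with $\int\omega_0(t)\,t\,dt=1$. Define $H\ge0$ by $tH'(t)=-\int_t^\infty\omega_0(\tau)\tau\,d\tau$ and $H(1)=0$. For a small fixed $r_0$, put
$$h_\varepsilon(X)=H\big(\varepsilon(1+\langle X\rangle)/r_0\big).$$
A computation gives $\Delta\log(1+\langle X\rangle)=\langle X\rangle^{-3}$. It follows that
$$\Delta h_\varepsilon=-\langle X\rangle^{-3}+\varepsilon^2r_0^{-2}\omega_0(\varepsilon|X|/r_0)+O(\varepsilon^3), \tag{14}$$
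where the last constant depends on $r_0$. With constants independent of $r_0$, we also have
$$\|h_\varepsilon-h_\varepsilon(0)\|_1\le C,\qquad\|h_\varepsilon\|_{-\gamma/2}\le C(r_0/\varepsilon)^{\gamma/2}.$$
For $\zeta$ smooth and supported in $\mathcal K$, Lemmas 8(b) and 9 then yield
$$\varepsilon^{-2}\int_{\mathcal K}\big|(P-I)(\zeta h_\varepsilon)-\zeta\,(K-I)h_\varepsilon\big|\,d\nu\le Cr_0^{\gamma/2}J(\mathcal K,\gamma/2)\le Cr_0^{\gamma/2}. \tag{15}$$

**Lemma 10** (lower bound on the mass). *Let $\zeta\in C_c^\infty(O)$ be non-negative, with $\zeta(q_*)=1$. There is $A_2\in C_c^\infty(O)$ with $\pi(A_2)>0$ such that, for small $\varepsilon$ and admissible $\nu$,*
$$\nu(A_2)\ge\tfrac12\pi(A_2)\quad\Longrightarrow\quad\nu\big(\zeta\langle X\rangle^{-3}\big)\ge c\,\varepsilon^2.$$

*Proof.* Let $A_2=r_0^{-2}\zeta\,\omega_0(\rho/r_0)$. The density of $\pi$ is bounded below near $q_*$, so $\pi(A_2)$ is bounded below as $r_0\to0$.

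The function $h_\varepsilon$ is radial. Lemma 3 with $a=1$ thus gives $(K-I)h_\varepsilon=\Delta h_\varepsilon+O(\langle X\rangle^{-3})$. We apply (12) to $\zeta h_\varepsilon$ and use (14) and (15):
$$\nu(A_2)\le C\varepsilon^{-2}\nu\big(\zeta\langle X\rangle^{-3}\big)+Cr_0^{\gamma/2}+O(\varepsilon).$$
It remains to fix $r_0$ such that $Cr_0^{\gamma/2}\le\pi(A_2)/4$. $\square$

### 3.4. An observable that detects the singular mode

Fix an integer $k\ge2$ and put $n=2k+6$. Let $\zeta=\chi(y)^n\chi_1(\rho)\in C_c^\infty(O)$, where $\chi$ and $\chi_1$ are smooth cutoffs with values in $[0,1]$, equal to $1$ near $0$. The following construction is the usual expansion near an edge (compare [11]), adjusted to keep a sign.

**Lemma 11** (corrector). *For every $C_0>0$ there is a continuous function $\psi_1$, compactly supported in $O$, such that $\psi_1\ge-\zeta$ and $|\nabla^j\psi_1|\le C_j\rho^{9/10-j}$ for all $j\ge0$, and such that*
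$$A_1:=L\big(\zeta\,(C_0+\rho^\alpha g(\phi))+\psi_1\big)$$
*extends to a function of class $C^k$. Moreover $\pi(A_1)=0$.*

*Proof.* By (7), $\rho^2L$ is a second-order operator in $\rho\partial_\rho$, $\partial_\phi$ and $\rho\partial_y$, with coefficients smooth up to $\rho=0$. Expanding them in $\rho$ gives $L\sim L_0+L_1+L_2+\cdots$. Here $L_0$ is the planar operator, acting in $x$. The operator $L_i$ is homogeneous of degree $i-2$ in $\rho$ and contains at most $i$ derivatives in $y$.

With $\ell=\log\rho$, we have
$$L_0(\rho^\mu w)=\rho^{\mu-2}(\partial_\ell^2+2\mu\partial_\ell+\mu^2+\mathcal L)w.$$
The operator in parentheses is onto on polynomials in $\ell$ whose coefficients are smooth functions of $\phi$. Indeed, on the orthogonal complement of $\ker(\mu^2+\mathcal L)$ we can solve by descending induction on the degree. On the kernel, $\partial_\ell^2+2\mu\partial_\ell$ is onto.

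Starting from $v_0=\chi^n(C_0+\rho^\alpha g)$, which satisfies $L_0v_0=0$, we can therefore solve
$$L_0v_j=-\sum_{i=1}^jL_iv_{j-i},\qquad1\le j\le k+3.$$
Each $v_j$ is a finite sum of terms $\rho^\mu(\log\rho)^lw(\phi,y)\,\partial_y^m(\chi^n)$, with $w$ smooth, $\mu\in\{j,j+\alpha\}$ and $|m|\le j$. By Young's inequality,
$$\sum_{j\ge1}|v_j|\le C\sum_{j=1}^{k+3}\rho^{j/2}\chi^{n-j}\le\chi^n+C_2\rho^{k+3}.$$
Take $\zeta_0\in C_c^\infty(O)$, non-negative and equal to $1$ on the support of $\zeta$, and set
$$\psi_1=\chi_1\sum_{j\ge1}v_j+C_2\zeta_0\rho^{k+3}.$$
This function satisfies the stated bounds. By construction $|\nabla^jA_1|\le C_j\rho^{k+1-j}$, so $A_1$ is $C^k$.

Finally, $e^{-\beta V}L=\operatorname{div}(e^{-\beta V}\nabla\,\cdot)$. The integral of $A_1$ against $\pi$ over $\{\rho>t\}$ is thus a boundary term of size $O(t^\alpha+t^{9/10})$. Hence $\pi(A_1)=0$. $\square$

We can now answer Question 1.

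**Theorem 1.** *Let $u$ be as in Section 1.1. There is $\beta_0$, depending only on $u$, with the following property. Let $\beta\ge\beta_0$ and $k\ge2$. Let $V$ have a torsion singularity with profile $u$, and let $e^{-\beta V}$ be integrable. Then there are $A_1,A_2\in C_c^k(\mathcal M)$ and $c,\Delta t_0>0$ such that, for every $\Delta t\le\Delta t_0$ and every $q^0$, the scheme (2) satisfies*
$$\liminf_{n\to\infty}\ \max_{i=1,2}\Big|\frac1n\sum_{j=0}^{n-1}A_i(q^j)-\pi(A_i)\Big|\ge c\,\Delta t^\alpha\quad\text{a.s.}$$
*Every invariant probability measure $\pi_{\Delta t}$ of (2) satisfies $\max_i|\pi_{\Delta t}(A_i)-\pi(A_i)|\ge c\,\Delta t^\alpha$ and $\|\pi_{\Delta t}-\pi\|_{\rm TV}\ge c\,\Delta t^\alpha$.*

*This applies to the alkane potential (3) for every $N\ge4$, with or without Lennard-Jones terms.*

*Proof.* Choose $\beta_0$ such that Proposition 1 holds and $\alpha<\gamma$ for all $\beta\ge\beta_0$. Let $f$ be given by that proposition. We have $|\varepsilon^\alpha f(X)|\le C\bar\rho^{\,\alpha}$, so there is $C_0$ such that $|\varepsilon^\alpha f(X)|\le C_0-1$ on the support of $\zeta$ for all $\varepsilon\le1$.

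Take $\psi_1$ and $A_1$ from Lemma 11, and $A_2$ from Lemma 10. The function
$$F=\zeta\,\big(C_0+\varepsilon^\alpha f(X)\big)+\psi_1$$
is continuous, non-negative and supported in a fixed compact set $\mathcal K\subset O$. On $\mathcal K$, define $\mathcal E$ by
$$\varepsilon^{-2}(P-I)F=A_1+\varepsilon^{\alpha-2}\zeta\,\big((K-I)f\big)(X)+\mathcal E.$$
We claim that $\int_{\mathcal K}|\mathcal E|\,d\nu=o(\varepsilon^\alpha)$, uniformly over admissible $\nu$.

*The region $|X|\ge\Lambda$.* Lemma 8(a) with $a=0$ gives $\varepsilon^{-2}(P-I)F=LF+O(\varepsilon^2\rho^{-4})$. Put $\tilde f=f-r^\alpha g$, so that $LF=A_1+\varepsilon^\alpha L(\zeta\tilde f(X))$ and $L_0\tilde f=L_0f$. We apply (13) to $\tilde f$ with $a=-\eta$, and Lemma 3 to $f$. Since $\rho\ge\varepsilon^{9/10}$, this gives
$$|\mathcal E|\le C\varepsilon^2\rho^{-4}+C\varepsilon^\alpha\rho^{-1}|X|^{-\eta}\le C\varepsilon^{1/10}\bar\rho^{\,-19/10}+C\varepsilon^\alpha\Lambda^{-\eta}\bar\rho^{\,-1}.$$

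*The region $|X|\le\Lambda$.* The function $C_0\zeta+\psi_1$ is bounded and Hölder continuous of exponent $9/10$. As in the proof of Lemma 8, $\mathbb E\min(1,|q''-q|)\le C\varepsilon$. Its contribution to $\mathcal E$ is therefore $O(\varepsilon^{-11/10})$, and so is that of $A_1$. Lemma 8(b) handles the remaining term. Since $\bar\rho\le2\varepsilon^{9/10}$,
$$|\mathcal E|\le C\varepsilon^{1/4}\bar\rho^{\,-3/2}+C\varepsilon^\gamma\bar\rho^{\,\alpha-2}.$$

The claim now follows from Lemma 9 and $\alpha<\gamma$. Inequality (12) and Proposition 1 give
$$\nu(A_1)+c_\beta\,\varepsilon^{\alpha-2}\nu\big(\zeta\langle X\rangle^{-3}\big)\le o(\varepsilon^\alpha).$$
By Lemma 10, either $\nu(A_2)<\pi(A_2)/2$ or $\nu(A_1)\le-c\varepsilon^\alpha$. Since $\pi(A_1)=0$, every admissible measure satisfies
$$\max_i|\nu(A_i)-\pi(A_i)|\ge c\,\varepsilon^\alpha \tag{16}$$
for small $\varepsilon$.

For the first assertion, take a subsequence that realizes the lower limit and along which $\nu_n$ converges vaguely, and use Lemma 7.

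If $\pi_{\Delta t}$ is invariant, its image $\nu$ under $T$ is invariant for $P$, hence admissible. Moreover $\pi_{\Delta t}(A_i)=\nu(A_i)+O(\varepsilon^2)$, so (16) applies. The bound in total variation follows because the $A_i$ are bounded. The last assertion follows from Lemma 2. $\square$

**Remark 1.** If $d=2$ and $V=u(\phi)$ near the origin in Cartesian coordinates, one can take $\psi_1=0$. Both observables are then $C^\infty$ and vanish near the singular point. The error is created at the scale $\Delta t$, but it is seen at a fixed distance.

## 4. OPTIMALITY OF THE EXPONENT

In this section $\mathcal M=\mathbb T^2\times\mathbb T^{d-2}$, with Cartesian coordinates $(x,y)$. We assume that
$$\begin{gathered}V\text{ is smooth on }\{x\ne0\}\text{ and even in }x_2,\\ V=u(\phi)+W(\rho,y)\text{ for small }\rho,\text{ with }W\text{ smooth up to }\rho=0.\end{gathered} \tag{17}$$
Near a collinear configuration, this is the form of the potential felt by an end atom of butane when the other three atoms are frozen and $V_{\rm LJ}=0$.

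The transition density of (2) is bounded below, so the scheme has a unique invariant probability measure $\pi_{\Delta t}$. By uniqueness it is even in $x_2$. We estimate its bias through the Poisson equation, as in [12]. We use three standard facts from [4]: boundedness of weak solutions with bounded data, interior $W^{2,p}$ estimates, and interior Schauder estimates.

**Lemma 12** (Poisson equation). *Assume (17) and $\alpha\le1$. Let $A\in C^3(\mathcal M)$ be even in $x_2$, with $\pi(A)=0$. Then $L\psi=A$ has a solution which is $C^4$ on $\{x\ne0\}$ and Hölder continuous of exponent $\alpha$ on $\mathcal M$. Near $\{x=0\}$ it satisfies $|\nabla^j\psi|\le C\rho^{\alpha-j}$ for $1\le j\le4$.*

*Proof.* Since $V$ is bounded, the equation $\operatorname{div}(e^{-\beta V}\nabla\psi)=e^{-\beta V}A$ has a solution in $H^1$. It is bounded, even in $x_2$, and $C^4$ on $\{x\ne0\}$.

For small $\rho$, let $\bar\psi(\rho,y)$ and $m(\rho,y)$ be the mean and the standard deviation of $\psi$ in $\phi$, for the probability measure proportional to $e^{-\beta u}d\phi$. Put $L_W=\Delta-\beta\nabla W\cdot\nabla$, an operator with bounded drift. Averaging the weak equation shows that $L_W\bar\psi$ is bounded. Hence $\bar\psi$ is Lipschitz.

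The function $\psi-\bar\psi$ is even in $\phi$ and has zero mean. We multiply its equation by itself and average in $\phi$. The definition of $\alpha$ and the Cauchy–Schwarz inequality give
$$(L_W-\alpha^2\rho^{-2})\,m\ge-C\qquad\text{where }m>0.$$
On the other hand, $(L_W-\alpha^2\rho^{-2})\rho^\mu=(\mu^2-\alpha^2)\rho^{\mu-2}+O(\rho^{\mu-1})$. On a small tube, for large $M$ and any $\tau>0$, the function
$$M(\rho^\alpha-\rho^{\alpha+1/2})+\tau\rho^{-\alpha/2}$$
is therefore a supersolution. It exceeds $m$ on the boundary of the tube and near its axis. The maximum principle, followed by $\tau\to0$, gives $m\le M\rho^\alpha$.

On the ball of center $q$ and radius $\rho(q)/2$, the function $\psi-\bar\psi(q)$ thus has root mean square $O(\rho^\alpha)$. Rescaled interior estimates give $|\psi(q)-\bar\psi(q)|\le C\rho^\alpha$ and the bounds on the derivatives. Together these imply the Hölder continuity. $\square$

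This leads to the answer to Question 2.

**Theorem 2.** *Assume (17), and let $\beta$ be such that $\alpha\le1$. For every $A\in C^3(\mathcal M)$ there is $C$ such that, for small $\Delta t$,*
$$|\pi_{\Delta t}(A)-\pi(A)|\le C\,\Delta t^\alpha.$$
*If $\beta\ge\beta_0$, the observables of Theorem 1 with $k\ge3$ satisfy, for small $\Delta t$,*
$$c\,\Delta t^\alpha\le\max_{i=1,2}|\pi_{\Delta t}(A_i)-\pi(A_i)|\le C\,\Delta t^\alpha.$$

*Proof.* Let $\nu$ be the image of $\pi_{\Delta t}$ under $T$. It is invariant for $P$. Fix a small $r_0$, and a cutoff $\zeta(\rho)\ge0$ equal to $1$ for $\rho\le2r_0$ and supported where the second line of (17) holds. By a partition of unity in $y$, (15) holds for this cutoff. Its proof did not require $\beta$ to be large.

The function $h_\varepsilon$ is radial and non-increasing. By (8) and (14),
$$(K-I)h_\varepsilon\le(Q-I)h_\varepsilon\le-c\langle X\rangle^{-3}+C\varepsilon^2.$$
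Outside the support of $\zeta$, the function $P(\zeta h_\varepsilon)$ is exponentially small, because $\nabla V$ is bounded on $\{\rho\ge r_0\}$ and $h_\varepsilon$ vanishes there. The identity $\nu\big((P-I)(\zeta h_\varepsilon)\big)=0$ and (15) therefore give
$$\nu\big(\zeta\langle X\rangle^{-3}\big)\le C\varepsilon^2. \tag{18}$$

Both $\pi$ and $\pi_{\Delta t}$ are even in $x_2$. We may thus assume that $A$ is even and $\pi(A)=0$. Let $\psi$ be given by Lemma 12. We claim that
$$|(P-I)\psi-\varepsilon^2A|\le C\varepsilon^\alpha\zeta\langle X\rangle^{\alpha-4}+C\varepsilon^4.$$
Indeed, $|\nabla V|\le C/\rho$ implies $\mathbb E|q''-q|^{3/2}\le C\varepsilon^{3/2}$. With the Hölder continuity of $\psi$, this proves the claim for bounded $|X|$. For large $|X|$, it bounds the contribution of the event $|q'-q|>\rho/4$ by $C\varepsilon^\alpha e^{-c|X|^2}$. On the complementary event, the expansion of Lemma 3 has remainder $O(\varepsilon^4\rho^{\alpha-4})$.

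We integrate the claim against $\nu$. Since $\alpha\le1$, (18) gives $|\nu(A)|\le C\varepsilon^\alpha$. Finally $\pi_{\Delta t}(A)=\nu(A)+O(\varepsilon^2)$. The lower bound is Theorem 1. $\square$

## 5. CONCLUSION AND PROSPECTS

For linear alkanes at low temperature, the order of the Euler–Maruyama sampler is at most the square root of the trans–gauche relaxation rate. Among small steps, a bias below a small tolerance $\tau$ on the observables of Theorem 1 requires $\Delta t\le C\tau^{1/\alpha}$, and $1/\alpha$ grows exponentially with $\beta$. The Metropolis-adjusted scheme has no such bias.

The result is asymptotic, and we have not quantified $c$, $\Delta t_0$ or $\beta_0$. With the parameters of [2], the bending energy of a straight angle is about $146\,k_BT$ at 300 K. We therefore expect no visible effect in the computations reported there. The phenomenon is more likely to matter for flexible coarse-grained chains, which do approach collinear configurations [1].

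Three problems remain open. The first is an upper bound for the full molecule. There, several singular sets intersect, and an interior bending angle affects two dihedral angles at once, so the order may be smaller than $\alpha$. The second is whether the lower bound holds at every temperature. The third is the effect of the same singularity on discretizations of the underdamped Langevin dynamics, which cross the singular region ballistically and to which our argument does not apply.
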